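# Unavoidable Envy in Balanced Partitions of Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study envy in symmetric additively separable hedonic games with values in $\{0,1\}$, when $n$ players must be divided into a fixed number $k\ge 2$ of coalitions whose sizes differ by at most one. Envy $O(\sqrt n)$ is known to be achievable, and it has been asked whether envy 2 always is. We show that, for all sufficiently large $n$, there is a game in which every such partition has envy greater than $n^{1/(8\log_2 k)}$. This remains true if each coalition only has to contain a fixed positive fraction of the players. Moreover, it is NP-hard to distinguish games with this much unavoidable envy from games with a balanced partition that is both envy-free and Nash stable. For two coalitions and $\tau$ types of players, the optimal guarantee is $\Theta(\sqrt\tau)$. As a consequence, the conjecture of Bollobás and Scott that every graph has a bisection cutting about half of the edges at each vertex fails for every additive constant.

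## 1 Introduction

Envy-freeness has been a basic standard of fairness since Foley (1967). With indivisible goods it cannot always be met, but the obstacle is small: there is always an allocation in which any envy disappears after removing a single good (Lipton et al., 2004). It is natural to hope for a similar guarantee when the objects being divided are the players themselves, as when people are assigned to teams or classes.

*Hedonic games* (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002) model such situations. In an *additively separable hedonic game (ASHG)*, a player's utility is the sum of his values for the other members of his coalition. Aziz, Brandt, and Seedig (2010) analyzed fair division concepts in these games, where a player is envious if he would like to replace another player. They noted that the partition into singletons is envy-free, so envy-freeness only becomes demanding together with a second requirement. They then gave a symmetric game, in which two enemies compete for a common friend, where no partition is both envy-free and Nash stable. From it they derived the NP-completeness of the corresponding existence problem. The envy in that example is worth one player, just as when two agents compete for one good. This leaves open whether such conflicts are merely effects of rounding.

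A simple second requirement is that there be $k$ coalitions of equal size. Li, Micha, Nikolov, and Shah (2023) studied it for symmetric values in $\{0,1\}$. Using discrepancy theory, they showed that envy $O(\sqrt n)$ is achievable for fixed $k$. They also showed that envy 1 is not always achievable, and asked whether envy 2 is. Further work on this model includes Deligkas et al. (2025) and Shah and Viswanathan (2026).

For $k=2$, essentially the same question has a longer history in graph theory. Bollobás and Scott (2002) conjectured that every graph has a bisection in which each vertex $v$ has at least $(\deg(v)-1)/2$ neighbors on the opposite side. Ji, Ma, Yan, and Yu (2019) found counterexamples and suggested $\lfloor(\deg(v)-1)/2\rfloor$ as the correct bound. Ma and Wu (2025) proved the bound $(1/4-o(1))\deg(v)$. To our knowledge, no unbounded lower bound on the necessary additive error was known in either setting.

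**Contribution.** We show that the unavoidable envy grows polynomially with the number of players.

In Section 3, we prove that the optimal guarantee for two balanced coalitions is $\Theta(\sqrt\tau)$, where $\tau$ is the number of player types. This already rules out a constant bound, but the games have exponentially many players.

In Section 4, we prove the main result. For fixed $k\geq 2$ and large $n$, there is a symmetric game with values in $\{0,1\}$ in which every partition into $k$ coalitions has either envy greater than $n^{1/(8\log_2k)}$ or a coalition of size $o(n)$. We derive consequences for bisections of graphs and for the example of Aziz et al.

In Section 5, we show that it is NP-hard to distinguish games with this property from games with a balanced $k$-partition that is envy-free and Nash stable.

We use the classical Hadamard set system from discrepancy theory (see Spencer, 1985), and the idea of Charikar, Newman, and Nikolov (2011) of composing it with a set splitting instance. Manurangsi and Suksompong (2022) used discrepancy to bound envy from below when goods are divided among *fixed* groups. In a symmetric hedonic game, high discrepancy is not enough, because a player whose friends are unevenly divided can be placed with the majority of them. Our construction has two new ingredients. The first turns high discrepancy into the statement that one of many groups avoids some coalition. The second passes this property from an unknown group to almost all players.

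## 2 Preliminaries

In this section, we fix notation and record one elementary tool.

### 2.1 Hedonic games

An ASHG consists of a set $N$ of $n\ge2$ players and values $v_i(j)$ for distinct $i,j\in N$. For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition containing $i$, and let $u_\pi(i)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$.

The game is *symmetric* if $v_i(j)=v_j(i)$ for all $i,j$. We call it *simple* if it is symmetric and all values lie in $\{0,1\}$. A simple game is an undirected graph, and $F(i)$ denotes the set of *friends* (neighbors) of $i$. To *join* two disjoint sets is to make every member of one a friend of every member of the other.

A *$k$-partition* has exactly $k$ non-empty coalitions. It is *balanced* if their sizes differ by at most one.

### 2.2 Envy and stability

The envy of player $i$ towards $j\notin\pi(i)$ is
$$\sum_{l\in\pi(j)\setminus\{j\}}v_i(l)-u_\pi(i).$$
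The *envy of $\pi$* is the maximum of these numbers and $0$. The partition is *envy-free* if its envy is $0$. It is *Nash stable* if no player gains by moving to another, possibly empty, coalition.

A partition $\pi$ of a simple game is *$r$-stable* if
$$|F(i)\cap C|\le |F(i)\cap\pi(i)|+r\qquad\text{for all }i\in N\text{ and }C\in\pi .$$
A partition with envy at most $r-1$ is $r$-stable, since the replaced player accounts for at most one friend. A $0$-stable partition is envy-free and Nash stable.

Fix a $k$-partition $\{C_1,\dots,C_k\}$. For $A\subseteq N$, let $c(A)=(|A\cap C_1|,\dots,|A\cap C_k|)$, and define the *spread* of $A$ as
$$\operatorname{sp}(A)=\max_a c_a(A)-\min_a c_a(A).$$
Clearly $\operatorname{sp}(A)\le|A|$. Maximum minus minimum is a seminorm on $\mathbb R^k$, so for disjoint $A,A'$ we have
$$|\operatorname{sp}(A\cup A')-\operatorname{sp}(A)|\le \operatorname{sp}(A').$$
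We call $A$ *mixed* if it meets all $k$ coalitions. Then
$$\operatorname{sp}(A)\ge \frac{|A|}{k-1}\qquad\text{whenever $A$ is not mixed.}\tag{1}$$

**Lemma 1.** *Consider an $r$-stable $k$-partition of a simple game. Let $A$ be mixed, and let $D\subseteq N$ satisfy $|F(i)\,\triangle\, D|\le q$ for all $i\in A$. Then $\operatorname{sp}(D)\le q+r$.*

*Proof.* For any two indices $a,a'$, choose $i\in A\cap C_a$. Then
$$c_{a'}(D)-c_a(D)\le c_{a'}(F(i))-c_a(F(i))+q\le r+q.\qquad\blacksquare$$

### 2.3 Set splitting

An instance of **$k$-Splitting** is a finite set $U$ with a family $\mathcal E$ of subsets of $U$. Its *size* is $p=\max(|U|,|\mathcal E|)$. It is a 'yes' instance if $U$ can be colored with $k$ colors so that each $E\in\mathcal E$ contains equally many elements of every color.

The problem is NP-complete for every fixed $k\ge2$. For $k=2$, it contains the NP-complete problem of splitting four-element sets two against two (Guruswami, 2004; see also Charikar et al., 2011). For $k\ge3$, it contains the NP-complete problem of $k$-edge-coloring a $k$-regular graph (Holyer, 1981; Leven and Galil, 1983).

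Our non-existence results only use the *trivial 'no' instance*, in which $|U|=1$ and $\mathcal E=\{U\}$.

## 3 Envy and the number of types

We first show that envy can be unbounded. The idea is that a mixed clique acts as a mirror. Its members must have almost equally many friends in every coalition. If they share a set $S$ of outside friends, the clique must therefore be underrepresented wherever $S$ is overrepresented. This hurts the members of $S$ on average, and high discrepancy makes the damage large.

Fix integers $r\ge k\ge2$ and an instance $(U,\mathcal E)$ of size $p\geq 1$. Let $d$ be the least integer with $2^d\ge96kr^2p$, and let $M$ be the least power of two with $M\ge2^dp$. Thus
$$M<2^{d+1}p<384\,kr^2p^2.\tag{2}$$
Let $X=(\mathbb F_2^d\setminus\{0\})\times U$, so that $|X|\le M$. For $w\in\mathbb F_2^d$ and $E\in\mathcal E$, define
$$S_{w,E}=\{u\in\mathbb F_2^d: \langle u,w\rangle=1\}\times E .$$
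List these sets as $S_1,\dots,S_M$, adding empty sets if necessary.

**Lemma 2.** *Let $(U,\mathcal E)$ be a 'no' instance. Suppose that a simple game contains pairwise disjoint sets of players $X,Y_1,\dots,Y_M$ with*
$$F(x)=\bigcup_{j:\,x\in S_j}Y_j\qquad\text{for all }x\in X .$$
*Then in every $r$-stable $k$-partition, $\operatorname{sp}(Y_j\cup S_j)>3r$ for some $j$.*

*Proof.* Let $z(A)=c(A)-\frac{|A|}{k}(1,\dots,1)$, and put $\Phi=\sum_j\|z(S_j)\|^2$, where the norm is Euclidean.

We first bound $\Phi$ from below. A non-zero vector $u$ satisfies $\langle u,w\rangle=1$ for $2^{d-1}$ vectors $w$. Two distinct non-zero vectors both satisfy it for $2^{d-2}$ vectors $w$. Hence, for any $\xi_u\in\mathbb R^k$ indexed by the non-zero $u$,
$$\sum_w\Big\|\sum_{u:\langle u,w\rangle=1}\xi_u\Big\|^2=2^{d-2}\Big(\sum_u\|\xi_u\|^2+\Big\|\sum_u\xi_u\Big\|^2\Big).$$
Apply this with $\xi_u=z(\{u\}\times E)$ and sum over $E$. Since we have a 'no' instance, for each $u$ some set $\{u\}\times E$ has spread at least $1$. For this set, $\|z(\{u\}\times E)\|^2\ge\frac12$. Therefore
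$$\Phi\ge2^{d-3}(2^d-1)\ge2^{2d-4}\ge 6kr^2p\,2^d>3kr^2M.\tag{3}$$

Now assume that $\operatorname{sp}(Y_j\cup S_j)\le3r$ for all $j$. The vector $e_j=z(Y_j)+z(S_j)$ has mean zero, and its coordinates lie in an interval of length $3r$. Thus $\|e_j\|^2\le\frac94kr^2$.

If $x\in X\cap C_a$, then $r$-stability gives
$$\sum_{j:\,x\in S_j}z_a(Y_j)=z_a(F(x))\ge-r.$$
Sum this over $x\in X$. Since the coordinates of $z(Y_j)$ sum to zero, we obtain
$$-r|X|\le\sum_j\langle z(Y_j),c(S_j)\rangle=\sum_j\langle e_j-z(S_j),z(S_j)\rangle\le\frac12\sum_j\|e_j\|^2-\frac12\Phi .$$
As $kr\geq 4$, it follows that $\Phi\le\frac94kr^2M+2rM\le3kr^2M$. This contradicts (3). $\blacksquare$

Players $i$ and $j$ have the same *type* if $F(i)\setminus\{j\}=F(j)\setminus\{i\}$.

**Theorem 1.** *Every simple game with at most $\tau$ types has a balanced $2$-partition with envy $O(\sqrt\tau)$. For every sufficiently large $\tau$, there is such a game in which every balanced $2$-partition has envy $\Omega(\sqrt\tau)$.*

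*Proof.* For the upper bound, pair up the players within each type and separate every pair. At most $\tau$ players remain. Apart from $i$ himself, $F(i)$ is a union of types that depends only on the type of $i$.

By Spencer's theorem (1985), any system of at most $h$ sets on at most $h$ points has a $2$-coloring in which every set has spread $O(\sqrt h)$. Apply it to these unions and to $N$, all restricted to the remaining players. Moving $O(\sqrt\tau)$ players then makes the partition balanced. Every $F(i)$ still has spread $O(\sqrt\tau)$.

For the lower bound, take $k=2$, the trivial 'no' instance, and $r=\lfloor\sqrt{\tau/1536}\rfloor$. Let $K=(M+1)(3r+M)$. The players are $X$ and cliques $Y_1,\dots,Y_M$, where $|Y_j|=2^jK$ and $Y_j$ is joined to $S_j$. By (2), there are at most $2M\le\tau$ types.

Consider an $r$-stable $2$-partition. If $Y_j$ is mixed, Lemma 1 gives $\operatorname{sp}(Y_j\cup S_j)\le r+1\le3r$, and hence $\operatorname{sp}(Y_j)\le3r+M$. By Lemma 2, some clique is not mixed. Let $Y_j$ be the largest one. Then
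$$\operatorname{sp}(N)\ge2^jK-\sum_{i=1}^{j-1}2^iK-M(3r+M)-|X|>K>1 .$$
So no balanced $2$-partition is $r$-stable, and each has envy at least $r$. $\blacksquare$

## 4 Envy and the number of players

The cliques above have exponentially growing sizes because their imbalances must never cancel. In terms of $n$, this yields only a bound of order $\sqrt{\log n}$. We now replace the single comparison of all cliques by a tree of small comparisons.

**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$, and let $\gamma=1/(8\log_2k)$. For every sufficiently large $n$, there is a simple game with $n$ players in which every $k$-partition with envy at most $n^\gamma$ has a coalition with fewer than $\varepsilon n$ players.*

For $\varepsilon<1/k$ and large $n$, every balanced $k$-partition of this game therefore has envy greater than $n^\gamma$. We describe the game for a general instance of $k$-Splitting, since Section 5 needs this. Constants in asymptotic notation may depend on $k$.

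**Parameters.** Put
$$\lambda=2k-1,\qquad\theta=\gamma(1+4\log_2\lambda),\qquad\eta=\frac{1-\theta}{8\log_2\lambda}.$$
Since $k^2/\lambda\ge4/3>2^{1/4}$, we have $\theta<1$ and $\eta>0$.

Take an instance of size $p\le n^\eta$, let $r=\lceil n^\gamma\rceil+k$, and form $X,S_1,\dots,S_M$ as in Section 3. Write $M=2^{t-1}$ and put
$$b=kr,\qquad\delta=(t+1)b,\qquad B=27k^3(t+1)\lambda^t,\qquad s=b\big\lfloor\sqrt{n/b}-B\big\rfloor .$$
By (2), $t=O(\log n)$ and $\lambda^t=O((rp)^{2\log_2\lambda})$. Hence
$$bB^2=O\big(n^{(1+\theta)/2}\log^2n\big)=o(n).$$
For large $n$, uniformly in the instance, this gives
$$s\ge bB,\qquad s^2/b=(1-o(1))\,n,\qquad s^2/b+Bs\le n.\tag{4}$$
The first inequality implies $s\ge t\delta$ and $s>kM+3r$.

**The tree.** The nodes are the sequences $\alpha$ of positive integers whose sum $\sigma(\alpha)$ is at most $t$. The root is the empty sequence $\varnothing$. The children of $\alpha$ are the sequences $\alpha i$ for $1\le i\le t-\sigma(\alpha)$. Every inner node has exactly one child that is a leaf.

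The leaves are the $2^{t-1}=M$ sequences with sum $t$. We use them to index the sets $S_j$, which we now write as $S_\alpha$.

Define numbers $g(\alpha)$ and $q(\alpha)$ by
$$g(\varnothing)=q(\varnothing)=s,\qquad g(\alpha i)=(k-1)k^i\big(q(\alpha)+\delta\big),\qquad q(\alpha i)=g(\alpha).$$
For a leaf $\alpha$, let $L(\alpha)=g(\alpha)+q(\alpha)+s$. All these numbers are multiples of $k$ and are at least $s$.

**The game.** The players are $X$ and the following disjoint sets. There are no friendships other than those listed.

1. Every node $\alpha$ has a *gate* $G_\alpha$ of $g(\alpha)$ players. It is joined to the gates of the children of $\alpha$.
2. Every node $\alpha$ has a *pendant* $P_\alpha$, joined to $G_\alpha$. Its size is $(k-1)(q(\alpha)+\delta)$ if $\alpha$ is an inner node, and $kL(\alpha)$ if $\alpha$ is a leaf.
3. Every leaf $\alpha$ has a *mirror* $Y_\alpha$ of $2k^2L(\alpha)$ players, joined to $G_\alpha$ and to $S_\alpha$. The mirror is divided into cells of size $k$. Two of its members are friends exactly if they lie in different cells.
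4. The root gate $G_\varnothing$ is divided into $s/b$ blocks of size $b$. Each block is joined to its own set of $s$ *followers*.
5. Players without friends are added to bring the total to $n$.

Every member of $G_\alpha$ has exactly $q(\alpha)$ friends above him. These are the members of the parent gate or, at the root, his followers. The next lemma shows that step 5 is possible.

**Lemma 3.** *The gates, pendants, and mirrors together contain at most $Bs-k|X|$ players. Consequently, step 5 adds at least $(k-1)|X|$ players.*

*Proof.* Since $q(\alpha)\ge s\ge t\delta$, we have $q(\alpha)+\delta\le(1+1/t)q(\alpha)$. A node $\alpha=(i_1,\dots,i_h)$ has $h\le t$, so
$$g(\alpha)\le3s\prod_{\substack{1\le l\le h\\ l\equiv h\ (\mathrm{mod}\ 2)}}(k-1)k^{i_l}.$$
Multiply the right-hand side by $\lambda^{t-\sigma(\alpha)}\ge1$, and extend the sum over nodes of depth $h$ to all sequences of $h$ positive integers. We have
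$$\sum_{i\ge1}(k-1)(k/\lambda)^i=k\qquad\text{and}\qquad\sum_{i\ge1}\lambda^{-i}=\frac1{2k-2}\le\frac1k .$$
Thus the gates of depth $h$ contain at most
$$3s\lambda^tk^{\lceil h/2\rceil-\lfloor h/2\rfloor}\le3k\lambda^ts$$
players. All gates together contain at most $\Gamma=3k(t+1)\lambda^ts$ players.

The pendant of an inner node $\alpha$ is smaller than $G_{\alpha1}$, so these pendants contain at most $\Gamma$ players. Distinct leaves have distinct parents, so the numbers $L(\alpha)$ sum to at most $3\Gamma$. Finally, $k|X|\le s\le\Gamma$. The total, including $k|X|$, is at most
$$(3+3k+6k^2)\Gamma\le9k^2\Gamma=Bs .$$
There are $s^2/b$ followers, so the second statement follows from (4). $\blacksquare$

The pendants ensure that a gate either avoids a coalition or is divided almost evenly. A large gate therefore cannot take the intermediate imbalance needed to cancel a smaller one.

**Lemma 4.** *Consider an $r$-stable $k$-partition. If $G_\alpha$ is mixed, then all gates, pendants, and mirrors in the subtree rooted at $\alpha$ are mixed, and all gates in this subtree have spread at most $r$.*

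*Proof.* The friends of a member of $P_\beta$ are exactly $G_\beta$. By Lemma 1, if $P_\beta$ is mixed, then $\operatorname{sp}(G_\beta)\le r$. So the second assertion follows from the first. We prove the first by induction from the leaves, writing $g=g(\alpha)$ and $q=q(\alpha)$.

Let $\alpha$ be a leaf, and write $L=L(\alpha)$. Since $G_\alpha$ is mixed, Lemma 1 gives
$$\operatorname{sp}(Y_\alpha\cup P_\alpha)\le q+r.\tag{5}$$
Hence
$$\operatorname{sp}(Y_\alpha)\le kL+q+r<2kL<\frac{|Y_\alpha|}{k-1},$$
and $Y_\alpha$ is mixed by (1).

The friends of a member of $Y_\alpha$ are $Y_\alpha\cup G_\alpha\cup S_\alpha$ minus his own cell. Lemma 1 therefore gives
$$\operatorname{sp}(Y_\alpha\cup G_\alpha\cup S_\alpha)\le k+r\le2r.\tag{6}$$
Thus $\operatorname{sp}(Y_\alpha)\le2r+g+M$. By (5),
$$\operatorname{sp}(P_\alpha)\le q+g+M+3r<L<\frac{|P_\alpha|}{k-1}.$$
So $P_\alpha$ is mixed as well.

Now let $\alpha$ be an inner node with $m\le t$ children. Put $Q=q+\delta$, $A_0=P_\alpha$, and $A_i=G_{\alpha i}$ for $1\le i\le m$. Then $|A_i|=(k-1)k^iQ$ for $0\le i\le m$. Since $G_\alpha$ is mixed, Lemma 1 gives
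$$\operatorname{sp}(A_0\cup\dots\cup A_m)\le q+r.$$
Suppose that some $A_i$ is not mixed, and take the largest such $i$. For $j>i$, the set $A_j$ is a mixed gate, so $\operatorname{sp}(A_j)\le r$ by induction. Using (1) and $\delta>(t+1)r$, we get
$$k^iQ\le \operatorname{sp}(A_i)\le q+r+\sum_{j<i}|A_j|+tr=q+(t+1)r+(k^i-1)Q<k^iQ .$$
This is a contradiction. So all $A_i$ are mixed, and the induction hypothesis applies to every child. $\blacksquare$

*Proof of Theorem 2.* Build the game from any 'no' instance of size at most $n^\eta$, for example the trivial one. A $k$-partition with envy at most $n^\gamma$ is $r$-stable.

Suppose that $G_\varnothing$ is mixed. By Lemma 4, every leaf gate is mixed and has spread at most $r$. Together with (6), this gives $\operatorname{sp}(Y_\alpha\cup S_\alpha)\le3r$ for every leaf $\alpha$, contradicting Lemma 2.

Hence some coalition $C$ contains no member of $G_\varnothing$. A follower has $kr$ friends, all in the other $k-1$ coalitions, so one of those coalitions contains more than $r$ of his friends. By $r$-stability, no follower belongs to $C$. By (4), $|C|\le n-s^2/b=o(n)$. $\blacksquare$

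For $k=2$, we obtain the following statement about graphs. A *bisection* is a balanced $2$-partition.

**Corollary 1.** *For every sufficiently large $n$, there are graphs $H$ and $H'$ on $n$ vertices with the following properties.*

1. *In every bisection of $H$, some vertex $v$ has fewer than $(\deg(v)-n^{1/8})/2$ neighbors on its own side.*
2. *In every bisection of $H'$, some vertex $v$ has fewer than $(\deg(v)-n^{1/8})/2+1$ neighbors on the opposite side.*

*Proof.* Let $H$ be the graph from Theorem 2, and let $H'$ be its complement. In any bisection, some vertex has $a$ neighbors in $H$ on its own side and $a'>a+n^{1/8}$ on the other. This proves the first statement.

Let its side have size $n_1$ and the other side size $n_2$. In $H'$, its neighbors on its own side outnumber those on the other side by
$$(n_1-1-a)-(n_2-a')>n^{1/8}-2.$$
This proves the second statement. $\blacksquare$

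Thus no additive constant, and no polylogarithmic error term, repairs the conjecture of Bollobás and Scott.

The small coalition in Theorem 2 is a real possibility. A theorem of Stiebitz (1996) implies that every simple game has a $2$-partition, possibly very unbalanced, with envy at most $2$. A single pair of enemies destroys this guarantee. To see this, we replace the common friend in the example of Aziz et al. by our game.

**Corollary 2.** *For every sufficiently large $n$, there is a symmetric ASHG with $n+2$ players in which every $2$-partition, balanced or not, has envy greater than $n^{1/8}$. All its values lie in $\{0,1\}$, except for one pair of players with a negative value.*

*Proof.* Add players $a$ and $a'$ to the game of Theorem 2 for $k=2$ and $\varepsilon=1/3$. Both are friends of all original players, and $v_a(a')=v_{a'}(a)=-2n$. Suppose that some $2$-partition has envy at most $n^{1/8}$.

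If $a$ and $a'$ are together, then $a$ has utility at most $-n$. He would obtain at least $0$ by replacing anyone in the other coalition, so they must be apart. Their envy towards each other then forces the coalition sizes to differ by at most $n^{1/8}$.

Deleting $a$ and $a'$ leaves the envy between original players unchanged, since each loses one friend in either coalition. The resulting partition contradicts Theorem 2. $\blacksquare$

## 5 Complexity of approximate envy-freeness

Deciding whether a graph has a $0$-stable bisection is NP-complete (Bazgan, Tuza, and Vanderpooten, 2006). We now show that hardness persists with a polynomial allowance for envy and a much weaker requirement on sizes.

**Theorem 3.** *Fix $k\ge2$ and $0<\varepsilon<1/k$, and let $\gamma=1/(8\log_2k)$. Given a simple game with $n$ players, it is NP-hard to distinguish between the following cases.*

1. *There is a balanced $k$-partition that is envy-free and Nash stable.*
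2. *Every $k$-partition whose coalitions all have at least $\varepsilon n$ players has envy greater than $n^\gamma$.*

*Proof.* We reduce from $k$-Splitting. Given an instance of size $p$, choose a sufficiently large multiple $n$ of $k$ that is polynomially bounded in $p$ and satisfies $p\le n^\eta$. The game of Section 4 can be constructed in polynomial time. For a 'no' instance, the proof of Theorem 2 establishes the second case.

For a 'yes' instance, let $\chi$ be a coloring that divides every $E\in\mathcal E$ evenly. Place each $(u,x)\in X$ in coalition $C_{\chi(x)}$. Then every $S_\alpha$ is divided evenly.

Next, divide evenly each non-root gate, each pendant, each cell of a mirror, each block of the root gate, and the followers of each block. This is possible because all their sizes are multiples of $k$.

By Lemma 3, the set $X$ and the players added in step 5 together number at least $k|X|$. This number is also a multiple of $k$. We can therefore place the added players so that all coalitions have size $n/k$.

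Every set $F(i)$ is a disjoint union of evenly divided sets. Each player thus has equally many friends in all coalitions. The partition is $0$-stable, and hence envy-free and Nash stable. $\blacksquare$

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a balanced $k$-partition with envy at most $n^\gamma$ in every simple game that has an envy-free one.

## 6 Conclusions

We examined how much envy is unavoidable when players with symmetric values in $\{0,1\}$ form a fixed number of coalitions of comparable size. Unlike in the division of indivisible goods, the envy can be worth polynomially many players. Games with this much unavoidable envy are NP-hard to distinguish from games with an envy-free and Nash stable balanced partition. For two balanced coalitions, the discrepancy bound is optimal up to a constant factor as a function of the number of types.

As a function of the number of players, the worst-case envy for two balanced coalitions lies between $n^{1/8}$ and $O(n^{1/2})$, and we have not determined the correct exponent. Our exponent decreases with $k$, and the results do not cover many coalitions of bounded size. Finally, our lower bounds are additive. They leave open whether every graph has a bisection in which each vertex $v$ keeps $(1/2-o(1))\deg(v)$ of its neighbors, where the error term tends to zero as $\deg(v)$ grows.
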